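# Accelerated Entropic Descent: the Dimension-Free Rate of Two Mirror Steps is $k^{-4/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accelerated entropic descent method of Krichene, Bayen and Bartlett, which minimizes a smooth convex function on the $n$-simplex by averaging two mirror steps. Its $\mathcal O(1/k^2)$ guarantee requires one of the two entropies to be smoothed, and carries a factor $n$. We ask how much acceleration remains in high dimension. We first show that, without any smoothing, two multiplicative updates converge at a $\mathcal O(\ln n/k^{4/3})$ rate. We then show that this rate is optimal, up to a factor $\ln k$, over all separable regularizers and all step sizes in the natural range. Once the dual step exceeds $k^{1/3}$ by a logarithmic factor, the method can end $\Omega(1/k)$ above its initial value. The same construction shows that the unmodified Euler discretization of the accelerated mirror descent ODE is not accelerated.

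## 1 Introduction

Let $f$ be a convex function on $\mathbb R^n$ such that $\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1$ for all $x,y$. We wish to minimize $f$ over the probability simplex $\Delta$. We write $x^\star$ for a minimizer and $f^\star=f(x^\star)$. Entropic methods are used for this problem because their guarantees depend on the dimension only through $\ln n$. The rate $\mathcal O(L\ln n/k^2)$ is obtained by coupling an entropic step either with a steepest descent step in the $\ell_1$ norm [10, 2], or with a second averaging step [3, 14].

Krichene, Bayen and Bartlett [9] arrived at a different coupling. They extended the ODE of Su, Boyd and Candès [12] to mirror maps, and found that their Lyapunov argument does not survive a direct Euler discretization. They repaired it by inserting a second mirror step. On the simplex, their method averages two entropic projections, one of which uses a smoothed entropy. For every value of the smoothing parameter, their step size is at most $1/(2nL)$, so their bound is at best of order $nL\ln n/k^2$.

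Dobson et al. [4] point out that this step size can be very small, and replace the second mirror step by averaging. Yuan and Zhang [16] analyze the steepest descent variant through high-resolution ODEs, and Wibisono et al. [15] report that naive discretizations of related ODEs are unstable in experiments. To our knowledge, it has not been asked what two mirror steps actually achieve in high dimension. The usual one-step argument suggests that they give no acceleration, since the triangle scaling exponent of the Kullback–Leibler divergence is one [8].

We show that the correct exponent is $4/3$. The upper bound needs no smoothing, and improves on the guarantee of [9] for $k\lesssim n^{3/2}$. The lower bound shows that a polynomial dependence on $n$ in that guarantee cannot be removed. It concerns this family of methods. In that respect it differs from the oracle lower bounds of [5, 1], which concern the larger class of relatively smooth functions.

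The algorithm is reviewed in Section 2. In Section 3, we show that the error made by the dual step at time $k$ is paid for by the primal steps of the next $k^{1/3}$ iterations, which gives the upper bound (Theorem 1). In Section 4, we construct a function on which larger dual steps make the objective increase (Theorem 2). We then combine the two results to obtain the worst-case rate (Theorem 3). The lemmas are proved in the supplementary material, which follows the references.

## 2 Discretizations of the accelerated mirror descent ODE

### 2.1 The algorithm

The ODE of [9] is $\dot X=\frac rt(\nabla\psi^*(Z)-X)$, $\dot Z=-\frac tr\nabla f(X)$. We take $\psi$ to be the negative entropy on $\Delta$, and write $D(x,y)=\sum_i x_i\ln(x_i/y_i)$ for its Bregman divergence. The Bregman divergence of any other function $\phi$ is denoted $D_\phi$. Fix $r\ge3$, $s>0$ and $p\in[\frac13,1]$, and let

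$$\lambda_k=\frac r{r+k},\qquad a_k=\frac sr(k-1)^p .$$

---

**Algorithm 1** Accelerated entropic descent with regularizer $R$, primal step $h$ and dual steps $a_k$

Start from $z_0=x_0$ in the relative interior of $\Delta$. For $k=1,2,\dots$:

1. $y_k=\lambda_{k-1}z_{k-1}+(1-\lambda_{k-1})x_{k-1}$, and $g_k=\nabla f(y_k)$.
2. Dual step: $z_k=\arg\min_{z\in\Delta}\ a_k\langle g_k,z\rangle+D(z,z_{k-1})$, that is, $z_k\propto z_{k-1}e^{-a_kg_k}$.
3. Primal step: $x_k=\arg\min_{x\in\Delta}\ h\langle g_k,x\rangle+R(x,y_k)$.

---

For $p=1$, this is Algorithm 1 of [9], where $y_k,z_k,x_k$ are called $x^{(k)},\tilde z^{(k)},\tilde x^{(k)}$. For $p=1$ and $h=0$, it is the unmodified Euler scheme, Equation (8) of [9].

### 2.2 Regularizers and step sizes

We call $R$ *admissible* if $R(x,y)\ge\frac12\|x-y\|_1^2$ and $R=D_\phi$ with $\phi(x)=\sum_i\varphi(x_i)$, where $\varphi$ is closed and convex on $[0,1]$ and $C^2$ on $(0,1)$. The function $\varphi$ may depend on $n$ and on the horizon. By Pinsker's inequality, the smoothed entropies

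$$R_\epsilon(x,y)=(1+n\epsilon)\sum_i(x_i+\epsilon)\ln\frac{x_i+\epsilon}{y_i+\epsilon},\qquad\epsilon\ge0,$$

are admissible. For $\epsilon=0$, the primal step is simply $x_k\propto y_ke^{-hg_k}$. In this normalization, the conditions of [9, Section 4.4] read $h\le\frac1{2L}$ and $s\le\frac{h\epsilon}{1+n\epsilon}$. In particular, they exclude $\epsilon=0$.

Replacing $(f,s,h)$ by $(f/L,sL,hL)$ does not change the iterates, so **we take $L=1$ from now on**. We always assume that $R$ is admissible and that $0\le h\le1$. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line. Squares, minima and absolute values of vectors are taken coordinatewise.

We will use the standard inequalities [11, Theorem 2.1.5]

$$\tfrac12\|\nabla f(x)-\nabla f(y)\|_\infty^2\le D_f(x,y)\le\tfrac12\|x-y\|_1^2.\tag{1}$$

Let $P_k=\langle g_k,y_k-x_k\rangle$ be the progress of the primal step. The objective of that step is 1-strongly convex, so comparing its values at $x_k$ and $y_k$ gives

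$$\|x_k-y_k\|_1^2\le hP_k.\tag{2}$$

By (1) and (2), $f(x_k)\le f(y_k)$. Finally, the averaging step can be written

$$y_{k+1}-y_k=\lambda_k(z_k-y_k)+(1-\lambda_k)(x_k-y_k).\tag{3}$$

## 3 Accelerated entropic descent without smoothing

### 3.1 Derivation of the potential function

We use a potential of the same form as in [9], with the primal variable shifted by one step. Let $F_k=f(y_k)-f^\star$, $b_k=a_k/\lambda_k$, and

$$E_k=b_kF_{k+1}+D(x^\star,z_k),\qquad Q=1+D(x^\star,x_0)+s\,(f(x_0)-f^\star).$$

By (3), $F_{k+1}=F_k+\lambda_k\langle g_k,z_k-y_k\rangle-(1-\lambda_k)P_k+D_f(y_{k+1},y_k)$. Convexity gives $\langle g_k,x^\star-y_k\rangle\le-F_k$, and the dual step satisfies

$$a_k\langle g_k,z_k-x^\star\rangle=D(x^\star,z_{k-1})-D(x^\star,z_k)-D(z_k,z_{k-1}).$$

Therefore

$$E_k\le(b_k-a_k)(F_k-P_k)+D(x^\star,z_{k-1})-D(z_k,z_{k-1})+b_kD_f(y_{k+1},y_k).\tag{4}$$

Here $b_k-a_k=ka_k/r$. Since $r\ge3$ and $a_k\le\frac{k-1}{k-2}a_{k-1}$, we have $b_3-a_3\le\frac65b_2$, and $b_k-a_k\le b_{k-1}$ for $k\ge4$.

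The last term of (4) can be bounded in two ways. The first uses the diameter of $\Delta$, as in the analysis of the conditional gradient method [6], and applies to all step sizes.

**Proposition 1.** *For all $k\ge1$, $E_k\le C(Q+a_k)$. Consequently, for $k\ge3$,*

$$f(x_k)-f^\star\le F_k\le C\Big(\frac Q{ka_k}+\frac1k\Big).$$

*Proof.* By (1)–(3), $D_f(y_{k+1},y_k)\le4\lambda_k^2+(1-\lambda_k)P_k$. Thus (4) gives

$$E_k\le(b_k-a_k)F_k+D(x^\star,z_{k-1})+4a_k\lambda_k .$$

Since $a_1=0$, we have $z_1=y_1=x_0$, so $E_1\le Q$ and $F_2\le f(x_0)-f^\star$. The first claim follows for $k\le3$. For $k\ge4$, we have $E_k\le E_{k-1}+4a_k\lambda_k$, and $\sum_{l\le k}a_l\lambda_l\le3ra_k$ because $a_l\le a_k(l/k)^{1/3}$. The second claim follows from $F_k\le E_{k-1}/b_{k-1}$ and $b_{k-1}\ge ka_k/(2r)$. $\square$

For the second bound, let $G_k=\|g_{k+1}-g_k\|_\infty$. By (1),

$$D_f(y_{k+1},y_k)=\langle g_{k+1}-g_k,y_{k+1}-y_k\rangle-D_f(y_k,y_{k+1})\le\langle g_{k+1}-g_k,y_{k+1}-y_k\rangle-\tfrac12G_k^2 .$$

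Insert (3), and use $G_k\|x_k-y_k\|_1\le\frac13G_k^2+\frac34P_k$. For $k\ge4$, (4) becomes

$$E_k-E_{k-1}\le a_k\langle g_{k+1}-g_k,z_k-y_k\rangle-D(z_k,z_{k-1})-\frac{ka_k}{6r}(P_k+G_k^2).\tag{5}$$

### 3.2 Delayed dissipation

We first describe the idea. After summation by parts, the error in (5) is a variance of the gradient under $z_k$, whereas $P_k$ controls a variance under $y_k$. These two measures can be nearly singular. However, $z_k$ is mixed into the primal iterate with weight about $1/k$, and every later primal step acts on this deposit. Over the next $m$ steps we therefore recover a fraction $m/k$ of the variance, unless the gradient changes, which is charged to $G_k^2$. For $h=1$, the two effects cover the error when $a_k\lesssim m$ and $a_km^2\lesssim k$. This leads to $a_k\approx k^{1/3}$.

To make this precise, fix a horizon $K$. In this subsection, suppose that $R=R_\epsilon$ with $0\le\epsilon\le1/n$, that $h>0$, and that

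$$a_K\le c_0(h^2K)^{1/3}.\tag{6}$$

The constant $c_0$ will be taken small in terms of $r$, and the constants $C$ do not depend on it. Since $p\ge\frac13$, (6) holds with any $k\le K$ in place of $K$.

Suppose also that $a_{k_0}\ge Q$ for some $k_0\le K-2$. Then $h^2k_0\ge c_0^{-3}$, and Proposition 1 gives $F_k\le C/k$ for $k\ge k_0$. The total dissipation after time $k_0$ is

$$\mathcal D=\sum_{k=k_0}^{K-1}ka_k(P_k+G_k^2).$$

The gradient may be large outside the support of $x^\star$, so we begin by truncating it.

**Lemma 1.** *There is a constant $C_1$, depending only on $r$, such that with $\theta_k=C_1/\sqrt{hk}$ there exist vectors $u_k$, $k\ge k_0$, with the following properties.*

*(i) $\|u_k\|_\infty\le2\theta_k$. Moreover, $(g_{k+1}-g_k)-(u_{k+1}-u_k)$ is within $\theta_k/k$, in $\ell_\infty$ norm, of a multiple of $\mathbf 1$.*

*(ii) $\|u_{k+1}-u_k\|_\infty^2\le C(G_k^2+P_k+\theta_k^2/k^2)$.*

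*(iii) $\langle y_k,u_k^2\rangle\le4P_k/h$ and $\langle|x_k-y_k|,u_k^2\rangle\le6\theta_kP_k$.*

Note that for $k_0\le k\le K$,

$$\theta_k\le Cc_0,\qquad a_k\theta_k\le Cc_0k^{-1/6}.\tag{7}$$

The next lemma transfers the first bound in (iii) from $y_k$ to $z_k$, on average over time.

**Lemma 2.** $\displaystyle\sum_{k=k_0}^{K-2}a_{k+1}^2\langle z_k,u_{k+1}^2\rangle\le C+Cc_0\mathcal D$.

### 3.3 Convergence rate

**Theorem 1.** *There are constants $c_0,C>0$, depending only on $r$, such that the following holds. Let $R=R_\epsilon$ with $0\le\epsilon\le1/n$, let $0<h\le1$ and $K\ge3$, and suppose that $a_K\le c_0(h^2K)^{1/3}$. Then*

$$f(x_K)-f^\star\le\frac{CQ}{Ka_K}.$$

*In particular, take $\epsilon=0$, $h=1$, $a_k=c_0(k-1)^{1/3}$ and $x_0$ uniform. Then for all $k\ge3$,*

$$f(x_k)-f^\star\le C\,\frac{1+\ln n+f(x_0)-f^\star}{k^{4/3}}.$$

*Proof.* If $a_K\le4Q$, the bound follows from Proposition 1. Otherwise $K$ is large by (6), and the first index $k_0$ with $a_{k_0}\ge Q$ satisfies $4\le k_0\le K-2$. By Proposition 1, $E_{k_0-1}\le CQ$. It suffices to show that $E_{K-1}\le E_{k_0-1}+C$.

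Let $t_k=a_k(z_k-y_k)$, so that $\langle\mathbf 1,t_k\rangle=0$ and $\|t_k\|_1\le2a_k$. By Lemma 1(i), (7) and summation by parts,

$$\sum_{k=k_0}^{K-1}\langle g_{k+1}-g_k,t_k\rangle\le C+\sum_{k=k_0}^{K-2}\langle u_{k+1},t_k-t_{k+1}\rangle .$$

Now write

$$t_k-t_{k+1}=a_{k+1}(z_k-z_{k+1})+a_{k+1}(y_{k+1}-y_k)-(a_{k+1}-a_k)(z_k-y_k).$$

Since $\|y_{k+1}-y_k\|_1\le2\lambda_k+\sqrt{P_k}\le C/k+kP_k$, the last two terms have $\ell_1$ norm at most $Ca_k(1/k+kP_k)$. By (7), they contribute at most $C+Cc_0\mathcal D$ to the sum.

For the first term, put $u=a_{k+1}u_{k+1}$. Then $\|u\|_\infty\le1$ by (7), and the Gibbs variational principle gives

$$\langle u,z_k-z_{k+1}\rangle-D(z_{k+1},z_k)\le\langle u,z_k\rangle+\ln\langle z_k,e^{-u}\rangle\le\langle z_k,e^{-u}-1+u\rangle\le\langle z_k,u^2\rangle .$$

Summing (5) over $k_0\le k\le K-1$ and applying Lemma 2, we obtain

$$E_{K-1}\le E_{k_0-1}+C-\Big(\frac1{6r}-Cc_0\Big)\mathcal D .$$

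The claim follows when $c_0$ is small enough. $\square$

With the original schedule $p=1$, the same rate holds at a given horizon $K$ by taking $h=1$ and $s=rc_0K^{-2/3}$.

## 4 Lower bound

The obstruction to a better rate is that a separable mirror step moves little mass on coordinates that carry little mass. For a vector $y$ and a set $U$ of coordinates, write $y(U)=\sum_{i\in U}y_i$.

**Lemma 3.** *Let $n\ge8$. Let $x$ be the result of a primal step from a point $y$ in the relative interior of $\Delta$ with gradient $g$, where $\|y\|_\infty\le\frac18$ and $\|g\|_\infty\le\frac18$. Put $\hat y=y+\mathbf 1/n$. Then for every decomposition $g=g'+g''$ and every set $U$,*

$$|x-y|(U)\le Ch\big(\|g'\|_\infty\,\hat y(U)+\langle\hat y,|g''|\rangle\big).$$

We will prescribe the gradients first, and only then show that they come from a convex function. Goujaud et al. [7] use this strategy to produce cycles of the heavy-ball method. Our trajectory is not a cycle: it keeps moving to new coordinates, on which the primal step is weak.

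### 4.1 A travelling bump

Let $x_0$ be uniform, write $a=a_K$, and suppose that

$$K\ge C_0,\qquad n\ge K^{C_0},\qquad C_0\max\{\ln n,\ (h^2K)^{1/3}\ln K\}\le a\le K.\tag{8}$$

We choose $\delta>0$ small in terms of $r$, and then $C_0$ large in terms of $\delta$. The constants $c,C$ depend on neither. Define

$$T=\lceil\delta K\rceil,\quad K_0=K-2T,\quad K_1=K-T,\quad A_k=\sum_{l\le k}a_l,\quad B=2048\ln K,$$

$$m=\sqrt{\frac{BK}{\delta a}},\qquad\sigma=\frac B{aK}=\frac{\delta m^2}{K^2},\qquad\alpha=\frac{\ln n}{A_{K_0}},\qquad\beta=\frac{\delta^2}K .$$

Since $caK\le A_{K_0}\le aK$, condition (8) gives

$$\delta^{-1}\le m\le\sqrt K,\qquad K^{-2}\le\sigma\le\delta^2\alpha,\qquad\alpha\le\frac{\delta^4}K,\qquad h\sigma K\le K^{-1/3},\qquad\frac{h\sigma^2K}m\le\frac{\delta\beta}K.\tag{9}$$

The last inequality is equivalent to $h(B/a)^{3/2}(K/\delta)^{1/2}\le\delta^2$, and is the source of the threshold $(h^2K)^{1/3}$.

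Identify some of the coordinates with the points of the grid $\Xi=K^{-2}\mathbb Z\cap[-2,K^7]$, which has at most $2K^9$ elements. A function on $\mathbb R$ then defines a vector, which we take to be zero on the remaining coordinates. Fix a smooth even function $\omega$ that is supported in $[-1,1]$, nonincreasing on $[0,\infty)$, and equal to $1-\xi^2$ on $[-\frac12,\frac12]$.

The position of the bump is $\tau_k=0$ for $k\le K_0$. For $k>K_0$, it is

$$\tau_k=\tau_{k-1}+v_k,\qquad v_k=K^{-2}\Big\lceil\frac{K^2}{\max\{m,K_1-k\}}\Big\rceil .$$

The prescribed gradients are

$$g_k=-\frac{\ln n-B+B\omega}{A_{K_0}}\quad(k\le K_0),\qquad g_k=w_k+\beta\chi_k\quad(K_0<k\le K),\tag{10}$$

where

$$w_k(\xi)=\frac B{a_k}\big(\omega(\xi-\tau_{k-1})-\omega(\xi-\tau_k)\big),\qquad\chi_k(\xi)=\max\big\{0,\min\{1,\ \xi-\tau_{K_1}-1,\ \tau_k-2-\xi\}\big\}.$$

Until time $K_0$, a constant gradient raises a bump in the dual variable. The term $w_k$ then translates the bump, at a speed that increases to about $1/m$. After time $K_1$, the term $\beta\chi_k$ leaves a small positive gradient on the coordinates that the bump has passed.

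### 4.2 Consistency of the prescribed gradients

Let $\mathcal H$ be the Hilbert space of functions $g=g^0+g^1$, with $g^0$ constant and $g^1\in H^1(\mathbb R)$, normed by $\|g\|_{\mathcal H}^2=2(g^0)^2+\|g^1\|_{H^1}^2$. Since $\|g^1\|_\infty^2\le\frac12\|g^1\|_{H^1}^2$, we have $\|g\|_\infty\le\|g\|_{\mathcal H}$.

**Lemma 4.** *Let $x_k,y_k,z_k$ be generated by Algorithm 1 with the vectors (10) in place of the gradients. There exist numbers $f_1,\dots,f_K$ such that*

$$f_j-f_k-\langle g_k,y_j-y_k\rangle\ge\tfrac12\|g_j-g_k\|_{\mathcal H}^2\qquad\text{for all }1\le j,k\le K,\tag{11}$$

*and $f_K+\langle g_K,x_K-y_K\rangle\ge f_1+c\delta^3/K$.*

**Theorem 2.** *There are constants $C_0,c_1>0$, depending only on $r$, such that the following holds. Let $R$ be admissible, let $0\le h\le1$, let $x_0$ be uniform, and assume (8). Then there is a convex function $f$, with $L=1$ and $f(x_0)-f^\star\le1$, for which*

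$$f(x_K)\ge f(x_0)+\frac{c_1}K .$$

*Proof.* We use the interpolation theorem of Taylor, Hendrickx and Glineur [13, Theorem 4]. It states that finitely many triples $(Y_k,g_k,f_k)$ in a Euclidean space are the points, gradients and values of a convex function with 1-Lipschitz gradient if and only if $f_j-f_k-\langle g_k,Y_j-Y_k\rangle\ge\frac12\|g_j-g_k\|^2$ for all $j,k$.

Define the linear map $\Phi:\mathbb R^n\to\mathcal H$ by $\langle\Phi x,g\rangle_{\mathcal H}=\sum_{\xi\in\Xi}x_\xi\,g(\xi)$. Then $\|\Phi x\|_{\mathcal H}\le\|x\|_1$. By (11), the theorem applies to the triples $(\Phi y_k,g_k,f_k)$, in the finite-dimensional span of $\Phi(\mathbb R^n)$ and the $g_k$. Let $\tilde f$ be the interpolant, and let $f=\tilde f\circ\Phi$.

The function $f$ is convex, its gradient is 1-Lipschitz from $\ell_1$ to $\ell_\infty$, and $\nabla f(y_k)=g_k$. By induction, Algorithm 1 applied to $f$ produces the prescribed iterates. Since $y_1=x_0$, convexity gives $f(x_0)-f^\star\le2\|g_1\|_\infty\le1$. Convexity and Lemma 4 also give $f(x_K)\ge f(x_0)+c\delta^3/K$. $\square$

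### 4.3 Worst-case rate

For given parameters of Algorithm 1 and uniform $x_0$, let $\mathcal E_K$ be the supremum of $f(x_K)-f^\star$ over convex functions with $L=1$ and $f(x_0)-f^\star\le1$. We consider all admissible $R$, all $h\in[0,1]$, and all $(s,p)$ with $a_K\le K$. This range contains every step size allowed by [9, Theorem 3].

**Theorem 3.** *Let $K\ge C_0$ and $K^{C_0}\le n\le\exp(K^{1/3})$.*

*(a) The infimum of $\mathcal E_K$ over these parameters satisfies*

$$\frac{c\ln n}{K^{4/3}\ln K}\le\inf\mathcal E_K\le\frac{C\ln n}{K^{4/3}},$$

*and the upper bound is attained by the unsmoothed entropy.*

*(b) If $C_0K^{1/3}\ln K\le a_K\le K$, then $c/K\le\mathcal E_K\le C/K$.*

*(c) If $h=0$, as in the unmodified Euler scheme, then $\mathcal E_K\ge c/K$ whenever $a_K\le K$.*

*Proof.* The constants $c_0,c_1,C_0$ are now fixed, and are absorbed into $c$ and $C$. We first show that

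$$\mathcal E_K\ge c\min\Big\{1,\frac{\ln n}{K(a_K+h)}\Big\}.\tag{12}$$

Let $\zeta$ be a small constant times this minimum, and let $f(x)$ be $-\zeta$ times the first coordinate of $x$. All other coordinates of an iterate remain equal to one another. For $k\le K$, the first coordinate of $z_k$ is at most $e^{\zeta Ka_K}/n$. By Lemma 3, $x_{k,1}+\frac1n\le(1+Ch\zeta)(y_{k,1}+\frac1n)$. By induction, $x_{k,1}$ and $y_{k,1}$ are at most $\frac2ne^{\zeta K(a_K+Ch)}\le2/\sqrt n$, which also keeps Lemma 3 applicable. Hence $f(x_K)-f^\star\ge\zeta/2$, and (12) follows.

Part (b) follows from Theorem 2 and Proposition 1, since $Q\le1+\ln n+s\le Ca_K$. In part (a), the upper bound is Theorem 1. The lower bound follows from (b) when $a_K\ge C_0K^{1/3}\ln K$, and from (12) otherwise. Part (c) follows from Theorem 2 when $a_K\ge C_0\ln n$, and from (12) otherwise. $\square$

Taking $K=\lfloor n^{1/C_0}\rfloor$, we see that any guarantee of the form $\kappa(n)/K^2$ for these methods has $\kappa(n)\ge n^c$ for large $n$.

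## 5 Conclusion

Three discretizations of the same ODE have three different dimension-free exponents on the simplex. The exponent is $1$ with no correction step, and $4/3$ with the best separable mirror step. It is known to be $2$ with an $\ell_1$ steepest descent step. Among separable mirror steps, the plain multiplicative update already attains the best exponent, and smoothing does not improve it.

Our bounds differ by a factor $\ln K$. The lower bound assumes $h\le1/L$ and $a_K\le K/L$, and it requires $n$ to be a large power of $K$, so it does not identify the exact power of $n$ in the $\mathcal O(1/k^2)$ guarantee. We also leave open whether a non-separable Bregman regularizer can do better than $4/3$.

---

# Supplementary material

## A Proof of Lemma 1

Let $g^\star=\nabla f(x^\star)$. Adding a multiple of $\sum_ix_i$ to $f$, we may assume that $\min_ig_i^\star=0$. Then $\langle g^\star,x^\star\rangle=0$ by optimality, and $F_k=\langle g^\star,y_k\rangle+D_f(y_k,x^\star)$ is a sum of two nonnegative terms. Choose $C_1$ so that $F_k\le h\theta_k^2/1024$ for $k\ge k_0$. By (1),

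$$\|g_k-g^\star\|_\infty\le\theta_k/8,\qquad\langle g^\star,y_k\rangle\le h\theta_k^2/1024 .$$

For small $c_0$, we have $\theta_k\le\frac12$. Define

$$\hat u_k=g_k-(g^\star-\theta_k\mathbf 1)_+,\qquad u_k=\hat u_k-\langle\hat u_k,y_k\rangle\mathbf 1 .$$

The entries of $\hat u_k$ lie in $[-\theta_k/8,9\theta_k/8]$, and $0\le\theta_k-\theta_{k+1}\le\theta_k/k$. This proves (i). Part (ii) follows from

$$\|u_{k+1}-u_k\|_\infty\le2\|\hat u_{k+1}-\hat u_k\|_\infty+|\langle\hat u_k,y_{k+1}-y_k\rangle|\le2G_k+2\theta_k/k+2\theta_k(2\lambda_k+\sqrt{P_k}).$$

For (iii), drop the index $k$, and let $h'=h/(1+n\epsilon)\in[h/2,h]$. The optimality conditions of the primal step give a multiplier $\nu$ such that

$$x_i=\max\{0,\ (y_i+\epsilon)e^{-h'(g_i-\nu)}-\epsilon\}.$$

Therefore

$$y_i-x_i\ge\tfrac h4y_i\min\{g_i-\nu,1\}\ \text{ if }g_i\ge\nu,\qquad x_i-y_i\ge\tfrac h2y_i(\nu-g_i)\ \text{ if }g_i\le\nu.\tag{13}$$

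In particular, $P=\sum_i|x_i-y_i|\,|g_i-\nu|$.

We claim that $-\theta/8\le\nu\le\theta/2$. The lower bound holds because $\nu\ge\min_ig_i$. Suppose that $\nu>\theta/2$, and let $S=\{i:g_i^\star\le\theta/8\}$. Markov's inequality gives $y(S)\ge1-h\theta/128$. On $S$ we have $\nu-g_i\ge\theta/4$, so (13) gives $x(S)\ge(1+h\theta/8)\,y(S)>1$, a contradiction.

Next,

$$|\hat u_i-\nu|\le\min\{|g_i-\nu|,1\}.$$

Indeed, $|\hat u_i-\nu|\le2\theta\le1$. If $g_i^\star\le\theta$, then $\hat u_i=g_i$, and otherwise $\nu\le7\theta/8\le\hat u_i\le g_i$. Combining this with (13),

$$\sum_iy_i(\hat u_i-\nu)^2\le4P/h,\qquad\sum_i|x_i-y_i|\,|\hat u_i-\nu|\le P .$$

The first inequality implies both $\langle y,u^2\rangle\le4P/h$ and $|\langle\hat u,y\rangle-\nu|\le2\sqrt{P/h}$. The second inequality and (2) then give

$$\langle|x-y|,u^2\rangle\le2\theta\langle|x-y|,|u|\rangle\le2\theta\big(P+\sqrt{hP}\cdot2\sqrt{P/h}\big)=6\theta P.\qquad\square$$

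## B Proof of Lemma 2

Let $m_k=(k/h)^{1/3}$. For $k\ge k_0$ and small $c_0$, we have $2\le m_k\le c_0k$, so $1/m_k\ge\lambda_k$. We keep track of the recent deposits through the nonnegative vectors

$$\rho_{k_0}=0,\qquad\rho_{k+1}=\lambda_kz_k+(1-1/m_k)\min\{\rho_k,x_k\}.$$

By the averaging step, $\rho_k\le y_k$. By induction, $\|\rho_k\|_1\le2rm_k/k$. Indeed, this bound at time $k$ gives $\|\rho_{k+1}\|_1\le2rm_k/k-r/k$, while $\frac{m_k}k-\frac{m_{k+1}}{k+1}\le\frac{m_k}{k^2}\le\frac1{2k}$.

Let $M_k=\langle\rho_k,u_k^2\rangle$ and $J_k=\|u_{k+1}-u_k\|_\infty$. Coordinatewise, we have

$$u_{k+1}^2\ge(1-1/m_k)u_k^2-m_kJ_k^2,\qquad\rho_k-\min\{\rho_k,x_k\}\le|x_k-y_k| .$$

With Lemma 1(iii), these give

$$M_{k+1}\ge\lambda_k\langle z_k,u_{k+1}^2\rangle+(1-2/m_k)M_k-6\theta_kP_k-m_k\|\rho_k\|_1J_k^2 .$$

Since $M_k\le\langle y_k,u_k^2\rangle\le4P_k/h$, it follows that

$$\lambda_k\langle z_k,u_{k+1}^2\rangle\le M_{k+1}-M_k+\Big(\frac8{hm_k}+6\theta_k\Big)P_k+\frac{2rm_k^2}kJ_k^2 .$$

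Multiply by $W_k=a_{k+1}^2/\lambda_k\le Cka_k^2$, and sum over $k_0\le k\le K-2$. The weights are increasing and $M_k\ge0$, so

$$\sum_kW_k(M_{k+1}-M_k)\le W_{K-2}M_{K-1}\le Ca_K^2m_K\theta_K^2\le Cc_0^2 .$$

By (6), $a_k\le c_0hm_k$ and $a_km_k^2\le c_0k$. Together with (7), this bounds the remaining terms by $Cc_0\sum_kka_k(P_k+J_k^2)$. By Lemma 1(ii) and (7), this is at most $Cc_0\mathcal D+C$. $\square$

## C Proof of Lemma 3

We may assume $h>0$. For $0<t\le\frac14$, let $l$ be the largest even integer not exceeding $\min\{n-1,1/(2t)\}$. Take a point in the relative interior of $\Delta$ with $l$ coordinates equal to $t$. Consider the direction equal to $+1$ on half of these coordinates, $-1$ on the other half, and zero elsewhere. Strong convexity in this direction gives $l\varphi''(t)\ge l^2$. Hence

$$\varphi''(t)\ge\frac c{t+1/n}\qquad(0<t\le\tfrac14).$$

By (2), $\|x-y\|_1\le\frac18$, so $\|x\|_\infty\le\frac14$. The optimality conditions give a multiplier $\nu$ such that $\varphi'(x_i)-\varphi'(y_i)\ge-h(g_i-\nu)$, with equality when $x_i>0$. Thus $x_i-y_i$ has the sign of $\nu-g_i$, which forces $\min_ig_i\le\nu\le\max_ig_i$. Moreover,

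$$c\,\Big|\ln\frac{x_i+1/n}{y_i+1/n}\Big|\le|\varphi'(x_i)-\varphi'(y_i)|\le h|g_i-\nu|\le\tfrac14 .$$

We can therefore write $x_i-y_i=-\kappa_i(g_i-\nu)$ with $0<\kappa_i\le Ch\hat y_i$. Summing over $i$ shows that $\nu$ is the $\kappa$-weighted mean of $g$. Write $\nu=\nu'+\nu''$, where $\nu'$ and $\nu''$ are the weighted means of $g'$ and $g''$. The lemma follows from

$$\sum_{i\in U}\kappa_i|g_i'-\nu'|\le2\|g'\|_\infty\,\kappa(U),\qquad\sum_i\kappa_i|g_i''-\nu''|\le2\langle\kappa,|g''|\rangle.\qquad\square$$

## D Proof of Lemma 4

In this section, $\|\cdot\|$ without a subscript is the norm of $\mathcal H$. An interval stands for the set of grid coordinates it contains. We write $U_k=[\tau_k-2,\tau_k+2]$, which contains the support of $w_k$.

### D.1 Speeds and gradients

The following facts are immediate from the definitions.

- The speeds are nondecreasing, and $1/T\le v_k\le2/m$.
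- We have $v_k\le4/T$ for $k\le K_0+T/2$, and $v_k\ge1/m$ for $k\ge K_1$.
- We have $\tau_{K_1}\le C\ln K$ and $\tau_K\le K/2$.

We also have $v_{k+1}-v_k\le3v_k^2$ and $\ln(a_{k+1}/a_k)\le C/K\le Cv_k$. Hence, for $j,k>K_0$,

$$|\ln(v_j/v_k)|+|\ln(a_j/a_k)|\le C|\tau_j-\tau_k|.\tag{14}$$

In particular, at most $C/v_k$ indices $l>K_0$ satisfy $|\tau_l-\tau_k|\le4$, and $v_k\le C/T$ whenever $\tau_k\le4$.

Since $w_k(\xi)=\frac{Bv_k}{a_k}\int_0^1\omega'(\xi-\tau_k+tv_k)\,dt$ and $B/a_k\le C\sigma K$, (14) gives

$$\|w_k\|\le C\sigma Kv_k,\qquad\|w_j-w_k\|\le C\sigma Kv_k|\tau_j-\tau_k|\quad\text{if }|\tau_j-\tau_k|\le1.\tag{15}$$

Note that $(\sigma Kv_k)^2\le4\delta\sigma$. Finally, $-g_1$ takes values in $[\alpha/2,\alpha]$ on $\Xi$, $\|g_1\|\le C\alpha$, and $\|g_k\|_\infty\le CK^{-1/2}$ for all $k$.

### D.2 The dual iterates

The vector $z_k$ is proportional to $\exp(-\sum_{l\le k}a_lg_l)$. The exponent is zero off the grid. On the grid, it equals

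$$\frac{A_k}{A_{K_0}}\big(\ln n-B+B\omega(\xi)\big)\quad(k\le K_0),\qquad\ln n-B+B\omega(\xi-\tau_k)-\beta\sum_{K_0<l\le k}a_l\chi_l(\xi)\quad(k\ge K_0).$$

The last sum is nonnegative, and vanishes for $\xi\ge\tau_k-2$.

Let $\bar z_k$ be the restriction of $z_k$ to $[\tau_k-\frac18,\tau_k+\frac18]$, and let $\mu_k$ be its mass. Since $\tau_k\in\Xi$, the vector $\bar z_k$ is symmetric about $\tau_k$. The mass $z_k(\Xi)$ is nondecreasing for $k\le K_0$, because $\ln n\ge B$. Moreover,

$$z_k(\Xi)\le K^{-6}\ \ (k\le K_0-T),\qquad z_k(\Xi)-\mu_k\le K^{-6}\ \ (\text{all }k),\qquad\mu_k\ge\tfrac13\ \ (k\ge K_0).\tag{16}$$

To see this, note first that for $k\le K_0-T$ we have $A_k/A_{K_0}\le1-\delta$, so $z_k(\Xi)\le4K^9n^{-\delta}$. For larger $k$ we have $A_k/A_{K_0}\ge\frac12$. Each grid point outside the support of $\bar z_k$ then has at most $e^{-B/128}=K^{-16}$ times the weight of $\tau_k$. For $k\ge K_0$, the weight of $\tau_k$ is $n$, which exceeds the total weight off the grid.

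### D.3 The primal iterates

By (3), we can write

$$y_{k+1}-y_k=\lambda_k\bar z_k+e_k,\qquad e_k=\lambda_k(z_k-\bar z_k)-\lambda_ky_k+(1-\lambda_k)(x_k-y_k).$$

Coordinates that have received the same gradients have the same values, by symmetry and uniqueness of the two steps. Thus the off-grid coordinates of $y_k$ are equal, and at most $2/n$. The grid coordinates in $[\tau_k+1,K^7]$ are also equal, so

$$y_k([\tau_k+1,K])\le CK^{-6}.\tag{17}$$

The inductions below maintain $y_k(\Xi)\le C\delta$, so Lemma 3 applies at every step. We also use $|\Xi|/n\le K^{-7}$.

**Times $k\le K_0$.** For $U\subset\Xi$, Lemma 3 gives $|x_k-y_k|(U)\le C\alpha(y_k(U)+K^{-7})$, and $(1+C\alpha)^K\le2$ by (9). Hence, for $k\le K_0+1$, $y_k(U)$ is at most $2K^{-7}$ plus twice a weighted average of $z_0(U),\dots,z_{k-1}(U)$. In this average, $z_l$ has weight at most $\lambda_l$.

By (16) and the monotonicity of $z_l(\Xi)$, we obtain $y_k(\Xi)\le C\delta\mu_k+CK^{-6}$ and $y_k(\Xi\setminus[-\frac18,\frac18])\le CK^{-6}$. Since $\alpha\le\lambda_k$, it follows that

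$$|e_k|(\Xi)\le C\delta\lambda_k\mu_k+CK^{-6},\qquad|e_k|(\Xi\setminus[-\tfrac18,\tfrac18])\le CK^{-6}\qquad(k\le K_0).\tag{18}$$

**Times $k>K_0$.** We show by induction that

$$y_k(\Xi)\le C\delta,\qquad y_k(U_k)\le\frac C{Kv_k},\qquad\|x_k-y_k\|_1\le\frac1K.\tag{19}$$

Assume the third inequality at all times $l$ with $K_0<l<k$. Then $\|y_{l+1}-y_l\|_1\le C/K$ at those times. This gives the first inequality, and also the second when $\tau_k\le4$.

When $\tau_k>4$, let $k'$ be the last index with $\tau_{k'}\le\tau_k-3$. Then $k-k'\le C/v_k$, and $y_{k'}(U_k)\le CK^{-6}$ by (17). The second inequality follows in this case too.

Now apply Lemma 3 with $g'=\beta\chi_k$ and $g''=w_k$. By (15) and the second inequality, $\langle\hat y_k,|w_k|\rangle\le C\sigma$. Hence $|x_k-y_k|(U)\le C\beta\hat y_k(U)+Ch\sigma$ for every $U$. In particular, $\|x_k-y_k\|_1\le C\delta^2/K\le1/K$, which closes the induction. The same estimate gives, for $k>K_0$ and $U\subset\Xi$,

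$$|e_k|(U)\le\frac CK\big(y_k(U)+K^{-6}\big)+Ch\sigma,\qquad|e_k|(\Xi)\le\frac{C\delta}K.\tag{20}$$

### D.4 The error terms

Fix $j,k\in(K_0,K]$ with $j\ne k$, and define

$$I=\{l:\min(j,k)\le l<\max(j,k)\},\qquad q=\#\{l\in I:l\ge K_1\},$$

$$d=\min\{1,|\tau_j-\tau_k|\},\qquad\Sigma=\sigma d^2+\beta q/K .$$

We claim that

$$\|g_j-g_k\|^2\le C\delta\Sigma,\qquad\sum_{l\in I}|\langle w_l-w_k,e_l\rangle|\le C\delta\Sigma.\tag{21}$$

By (15), $\|w_j-w_k\|^2\le C\delta\sigma d^2$. The function $\chi_j-\chi_k$ vanishes if $q=0$. Otherwise it is bounded by 1, is 2-Lipschitz, and is supported in an interval of length at most $1+2q/m$. So $\beta^2\|\chi_j-\chi_k\|^2\le C\beta^2q$, and the first bound follows.

For the second bound, suppose first that $|\tau_j-\tau_k|\le1$. There are at most $Cd/v_k$ terms. By (15) and (20), each is at most $C\delta\sigma v_kd$, so the sum is at most $C\delta\sigma d^2$.

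Suppose now that $d=1$. We treat $w_l$ and $w_k$ separately. By (15), (19) and (20),

$$|\langle w_l,e_l\rangle|\le C\sigma/K+Ch\sigma^2Kv_l\qquad(l>K_0).\tag{22}$$

By (9), for any value of $d$,

$$\sum_{l\in I}h\sigma^2Kv_l\le\sigma K^{-1/3}\tau_{K_1}+2qh\sigma^2K/m\le\delta\sigma+2\delta\beta q/K.\tag{23}$$

Since $|I|\le2T$, the terms $|\langle w_l,e_l\rangle|$ sum to at most $C\delta\Sigma$. For the terms $|\langle w_k,e_l\rangle|$, there are two cases.

*Case $j>k$.* By (20),

$$y_{l+1}(U_k)\le(1+C/K)\,y_l(U_k)+\lambda_l\bar z_l(U_k)+CK^{-7}+Ch\sigma,$$

and $\bar z_l(U_k)\ne0$ for at most $C/v_k$ indices $l\ge k$. Starting from (19), we obtain $y_l(U_k)\le C/(Kv_k)+Ch\sigma K$ for all $l\ge k$. By (15), (20) and $v_k\le v_l$, the quantity $|\langle w_k,e_l\rangle|$ also satisfies the bound (22). We conclude with (23).

*Case $j<k$.* At most $C/v_k$ indices in $I$ have $\tau_{l+1}>\tau_k-3$, and each contributes at most $C\delta\sigma v_k$. For the other indices, $e_l=y_{l+1}-y_l$ on $U_k$, so each contributes at most $CK^{-6}$ by (17). The total is at most $C\delta\sigma$.

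This proves (21).

### D.5 The function values

Let $\pi_l=\beta\lambda_l/6$ for $l\ge K_1$, and $\pi_l=0$ otherwise. Define $f_1=0$ and

$$f_{l+1}-f_l=\begin{cases}\langle g_1,y_{l+1}-y_l\rangle,&l<K_0,\\[2pt] \frac12\langle g_1,y_{l+1}-y_l\rangle,&l=K_0,\\[2pt] \langle w_l,e_l\rangle+\pi_l,&l>K_0.\end{cases}$$

Let $\Gamma(k,j)$ be the left side of (11). If $j=k$, or if $j,k\le K_0$, both sides of (11) vanish. Three cases remain.

**Case 1: $j,k>K_0$.** Use the notation of D.4, and let $\varsigma$ be the sign of $j-k$. Then $\Gamma(k,j)=S_1+S_2+S_3$, where

$$S_1=-\varsigma\sum_{l\in I}\lambda_l\langle w_k,\bar z_l\rangle,\qquad S_2=\varsigma\sum_{l\in I}\big(\pi_l-\beta\langle\chi_k,y_{l+1}-y_l\rangle\big),\qquad S_3=\varsigma\sum_{l\in I}\langle w_l-w_k,e_l\rangle .$$

By (21), $|S_3|\le C\delta\Sigma$.

*The sum $S_1$.* Let $\bar\tau=(\tau_{k-1}+\tau_k)/2$. For $l\in I$, the difference $\tau_l-\bar\tau$ has sign $\varsigma$. The function $w_k$ is nonnegative to the left of $\bar\tau$ and nonpositive to its right, and

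$$w_k(\xi)=\frac{2Bv_k}{a_k}(\bar\tau-\xi)\qquad\text{for }|\xi-\bar\tau|\le\tfrac38 .$$

If $|\tau_l-\bar\tau|>\frac14$, the support of $\bar z_l$ lies on one side of $\bar\tau$, so the index $l$ contributes a nonnegative amount to $S_1$. Otherwise, by the symmetry of $\bar z_l$, it contributes

$$\frac{2Bv_k\lambda_l\mu_l}{a_k}|\tau_l-\bar\tau|\ge c\sigma v_k|\tau_l-\bar\tau| .$$

Number the elements of $I$ by $i=1,2,\dots$, starting from the end next to $k$. By (14), the $i$-th element has $c\,iv_k\le|\tau_l-\bar\tau|\le\frac14$ as long as $i\le c/v_k$. This range includes $i=1$, because $v_k\le2\delta$. Therefore

$$S_1\ge c\sigma\min\{|I|v_k,1\}^2\ge c\sigma d^2 .$$

*The sum $S_2$.* If $j>k$, then $\langle\chi_k,\bar z_l\rangle=0$ for $l\in I$, and $\chi_k=0$ unless $k>K_1$. So (20) gives $S_2\ge c\beta q/K$.

Suppose that $j<k$. If $q=0$, then $S_2=0$. Otherwise, the terms with $l<K_1$, if there are any, telescope to $\beta\langle\chi_k,y_{K_1}-y_j\rangle$. By (17), this is at least $-C\beta K^{-6}$. A term with $l\ge K_1$ equals

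$$\beta\lambda_l\big(\langle\chi_k,\bar z_l\rangle-\tfrac16\big)+\beta\langle\chi_k,e_l\rangle .$$

If $\tau_{K_1}+3\le\tau_l\le\tau_k-4$, then $\langle\chi_k,\bar z_l\rangle=\mu_l\ge\frac13$, and the term is at least $c\beta/K$. There are at most $C\min\{q,m\}$ other terms, each at least $-C\beta/K$. Since $q$ is a positive integer, we have $1\le\min\{q,m\}\le md$, and so

$$\frac\beta K\min\{q,m\}\le\frac\beta Km^2d^2=\delta\sigma d^2 .$$

Thus in all cases $S_2\ge c\beta q/K-C\delta\sigma d^2$.

Adding the three sums and using (21), we obtain, for small $\delta$,

$$\Gamma(k,j)\ge c\Sigma\ge\|g_j-g_k\|^2.\tag{24}$$

**Case 2: $k\le K_0<j$.** Let $t=j-K_0$ and $q=(j-K_1)_+$. Then

$$\Gamma(k,j)=-\tfrac12\langle g_1,y_{K_0+1}-y_{K_0}\rangle+\sum_{K_0<l<j}\big(-\langle g_1,y_{l+1}-y_l\rangle+\pi_l+\langle w_l,e_l\rangle\big).$$

By (16), (18) and (20), $-\langle g_1,y_{l+1}-y_l\rangle\ge c\alpha/K$ for all $l\ge K_0$. Next,

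$$\sum_{K_0<l<j}|\langle w_l,e_l\rangle|\le C\sigma t/K+C\delta\beta q/K .$$

For $t\le T/2$, this follows from (22), since $h\sigma Kv_l\le4K^{-1/3}/T\le1/K$. For $t>T/2$, it follows from (22) and (23), since $\delta\le2t/K$. As $\sigma\le\delta^2\alpha$, we conclude that

$$\Gamma(k,j)\ge c(\alpha t+\beta q)/K.\tag{25}$$

On the other side, $\|g_j-g_1\|^2\le C(\alpha^2+\|w_j\|^2+\beta^2q)$. If $t\le T/2$, then $\|w_j\|\le C\sigma/\delta\le C\delta\alpha$. If $t>T/2$, then $\|w_j\|^2\le C\delta\sigma\le C\delta^2\alpha t/K$. By (9), in both cases $\|g_j-g_1\|^2\le C\delta(\alpha t+\beta q)/K$, and (11) follows from (25).

**Case 3: $j\le K_0<k$.** Here

$$\Gamma(k,j)=\Gamma(k,K_0+1)+\langle g_k-\tfrac12g_1,\,y_{K_0+1}-y_{K_0}\rangle+\sum_{l=j}^{K_0-1}\langle g_k-g_1,\,y_{l+1}-y_l\rangle .$$

On $[-\frac18,\frac18]$ we have $\chi_k=0$. We also have $w_k=0$ there unless $\tau_k\le4$, in which case $|w_k|\le C\delta\alpha$. So $g_k-g_1$ and $g_k-\frac12g_1$ take values in $[\alpha/8,2\alpha]$ on this interval. They are bounded by 1 on the rest of the grid.

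By (18), the inner product with index $l\le K_0$ is therefore at least $c\alpha\lambda_l\mu_l-CK^{-6}$. Since $\mu_{K_0}\ge\frac13$ and $\alpha\ge K^{-2}$, these inner products sum to at least $c\alpha/K$. This exceeds $\|g_{K_0+1}-g_1\|^2$, which is at most $C\alpha^2\le C\delta^4\alpha/K$. With (24),

$$\Gamma(k,j)\ge\|g_k-g_{K_0+1}\|^2+\|g_{K_0+1}-g_1\|^2\ge\tfrac12\|g_k-g_j\|^2 .$$

This completes the proof of (11).

**The final value.** By (25) with $k=1$ and $j=K$, and by (9),

$$f_K-f_1=\Gamma(1,K)+\langle g_1,y_K-y_1\rangle\ge c\beta T/K-\alpha\ge(c\delta^3-\delta^4)/K .$$

By (19), $|\langle g_K,x_K-y_K\rangle|\le CK^{-3/2}$. For $\delta$ small and $K$ large, the last claim of Lemma 4 follows. $\square$
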